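# Which Dynamics Let Maximum Entropy Mislead Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy reinforcement learning (MaxEnt RL) can converge to a poor policy when a task calls for precise actions. The known general construction shows this by adding trap states to an MDP, and leaves open which control systems are vulnerable as they stand. We give an exact answer for concave rewards. If the dynamics are affine, the MaxEnt policy at temperature $\alpha$ loses at most $\alpha m$ per step, where $m$ is the action dimension. This bound is sharp, and it holds under arbitrary noise, instability and convex constraints. Every continuous system that is not affine along its trajectories has a concave task on which MaxEnt fails at all temperatures.

We also measure the damage in Lipschitz systems that expand distances by a factor of at most $L>1$. In the long-horizon limit, the worst-case loss per step is exactly $u\log(1+1/u)$, where $u=\alpha m\log L/(1-\gamma)$. Finally, entropy accelerates the convex problems that it cannot mislead. Annealed soft policy iteration solves them in $\tilde O(\sqrt{m/(1-\gamma)})$ iterations, while standard policy iteration can need order $1/(1-\gamma)$.

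## 1 Introduction

MaxEnt RL rewards an agent for the entropy of its policy as well as for its return (Ziebart, 2010). Soft Actor-Critic (SAC), its best-known algorithm, is a standard choice for continuous control (Haarnoja et al., 2018a;b), and its success is commonly credited to exploration and robustness (Eysenbach & Levine, 2022).

Zhang, Chang & Gao (2025) report a different experience on demanding control problems. Their SAC agent flies a simplified quadrotor but fails on a realistic one. They attribute such failures to states near instability, where few actions are feasible and good policies have low entropy. To support this, they prove that any MDP can be extended with *entropy bifurcations*, which are new states designed to give the MaxEnt policy any prescribed shape.

An engineer, however, is handed a physical system and cannot add states to it. The practical questions are whether that system can mislead MaxEnt, and how low the temperature must be to prevent it. The usual bounds do not settle either question. They compare the MaxEnt policy with a near-optimal policy and charge for the entropy difference, so they diverge as the feasible set narrows.

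In this paper, we show that narrow feasible sets and instability do not mislead MaxEnt on their own. Suppose the dynamics are affine and the reward is concave. Moving a random trajectory a small fraction $\epsilon$ of the way toward an optimal one recovers at least that fraction of the lost return. It costs only about $\epsilon m$ nats per step, however narrow the feasible set is. A MaxEnt policy should therefore never give up more than $\alpha m$ per step.

Our main result proves this bound and its converse (Theorems 5.4 and 5.6). **A system is safe from the misleading effect on all concave tasks if and only if it is affine along its trajectories.** Every other system already contains an entropy bifurcation, and a single convex constraint exposes it.

Once the dynamics are nonlinear, instability determines how severe the effect can be. With $N=1/(1-\gamma)$ for the effective horizon and $u=\alpha mN\log L$, there are three regimes. The last two rows concern Lipschitz rewards in $[0,1]$.

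| Problem class | Worst-case loss per step | Safe temperatures |
|---|---|---|
| Affine dynamics, stable or not, and concave reward | $\alpha m$ (Theorem 5.4) | $\alpha\ll 1/m$ |
| Nonexpansive nonlinear dynamics | at most $\alpha m\log\frac{eN}{\alpha m}$ (standard) | $\alpha\ll 1/(m\log N)$ |
| Nonlinear dynamics with expansion $L>1$ | $u\log(1+1/u)$ as $N\to\infty$ (Theorem 6.2) | $\alpha\ll 1/(mN\log L)$ |

Section 4 isolates the mechanism in a toy example, and Section 5 gives the characterization. Section 6 treats unstable systems, the speedup that entropy provides, and the target-entropy rule of SAC. All proofs are in the Appendix.

## 2 Related Work

**Failures of MaxEnt RL.** Our starting point is Zhang et al. (2025). Yu et al. (2022) observe that entropy rewards distort the decision to end an episode. Mohammadpour et al. (2024) study the effect of the size of the action space, and Massiani et al. (2025) show that entropy favors states with many viable future actions. We ask which dynamics allow these preferences to cost much return.

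**Bounds on regularization bias.** With finitely many actions, the loss per step is at most $\alpha\log|A|$ (Geist et al., 2019). In a fixed finite MDP it decays exponentially in $1/\alpha$ (Müller & Cayci, 2024). For continuous actions, rates of order $\alpha\log(1/\alpha)$ are known under regularity assumptions, with problem-dependent constants (Tang et al., 2022). The closest control result is the explicit cost of exploration in linear-quadratic problems, which is proportional to $\alpha$ (Wang et al., 2020). Wang et al. (2023) relate the Hölder exponent of value functions to Lyapunov exponents and the discount, and the same ratio appears in our parameter $u$.

**Annealing in convex optimization.** Kalai & Vempala (2006) bound the suboptimality of a Boltzmann distribution on a convex body by temperature times dimension. This is essentially the deterministic, undiscounted case of the loss bound in Theorem 5.4. With noise or discounting, the MaxEnt policy is no longer a Boltzmann distribution over action sequences. We handle this by carrying an argument of Fradelizi et al. (2016), which combines perspective functions with Prékopa's theorem, through the Bellman recursion. The outcome is a dynamic counterpart of the entropic barrier (Bubeck & Eldan, 2015; Abernethy & Hazan, 2016; Chewi, 2021).

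**Speed of policy iteration.** Policy iteration is a Newton method (Puterman & Brumelle, 1979). Its soft version converges quadratically in a neighborhood that depends on the discount and the instance (Cen et al., 2022; Li et al., 2023). The general global guarantee is $\tilde O(N)$ iterations (Johnson et al., 2023). We obtain a neighborhood that depends only on the temperature, and then use short-step path following in the manner of Renegar (1988).

## 3 Preliminaries

We consider an MDP $(S,A,P,r,\gamma)$ with Borel data and $0<\gamma<1$. The action space $A\subset\mathbb R^m$ is compact and convex. We rescale it to have volume one, which shifts all entropies equally and gives $H(p)\le0$ for every density $p$ on $A$. Distributions without a density have entropy $-\infty$.

Rewards are bounded above, and unless stated otherwise we shift them into $[-\infty,0]$. The value $-\infty$ encodes a hard constraint. Throughout,
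$$N=\frac1{1-\gamma},\qquad \nu=mN .$$

The return, discounted entropy and soft value of a policy $\pi$ are
$$J^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad \mathcal H^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tH(\pi(\cdot|s_t)),\qquad V^\pi_\alpha=J^\pi+\alpha\mathcal H^\pi .$$
We write $J^*$ for the supremum of the return over all policies, including deterministic and history-dependent ones. The optimal soft value $V_\alpha=\sup_\pi V_\alpha^\pi$ is a fixed point of
$$T_\alpha V(s)=\alpha\log\int_A\exp\big((r+\gamma PV)(s,a)/\alpha\big)\,da .$$

A state is *admissible* if some policy has finite return and finite discounted entropy from it. This is exactly the condition $V_\alpha(s)>-\infty$, and it does not depend on $\alpha$. An optimal trajectory from an admissible state may still visit states where only one action is feasible.

At admissible states, $V_\alpha$ is attained by the MaxEnt policy $\pi_\alpha(a|s)\propto\exp((r+\gamma PV_\alpha)(s,a)/\alpha)$. Appendix B.1 recalls why. We measure the misleading effect by
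$$\operatorname{gap}_\alpha(s)=J^*(s)-J^{\pi_\alpha}(s),$$
and call $\operatorname{gap}_\alpha/N$ the *loss per step*.

## 4 A Toy Example

Consider an undiscounted task in which a vehicle picks a speed and then drives through a corridor.

- The first action is the speed $y\in[0,1]$, which earns reward $\Delta y$.
- The speed determines a steering margin $w(y)$. Each of the next $n$ actions must lie in $[0,w(y)]$, and earns nothing.
- The margin falls from $w(0)=1$ to a tiny value $w(1)=\delta$.

Full speed is optimal. Its soft Q-value is $\Delta-n\alpha\log(1/\delta)$, while standing still has soft Q-value $0$. For small $\delta$, the soft landscape thus ranks the best action far below the worst. Whether this matters depends on the speeds in between.

- **Nonlinear dynamics, $w(y)=\delta^y$.** As $\delta\to0$, the MaxEnt policy stands still and loses all of $\Delta$.
- **Affine dynamics, $w(y)=1-(1-\delta)y$.** The MaxEnt policy loses at most $(n+1)\alpha$, for every $\Delta$ and every $\delta$. This includes $\delta=0$, where the optimal action has soft Q-value $-\infty$.

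The calculations are in Appendix A. Both systems have the same optimal behavior and demand the same precision. In the affine system, slowing down slightly restores a proportional share of the margin, so the agent never has to choose between the two extremes.

## 5 A Dichotomy for Entropic Bifurcation

We first define the class of problems that behave like the affine corridor.

**Definition 5.1 (Convex Control Problem).** An MDP is a *convex control problem* if its states have the form $s=(e,x)$ with $x\in\mathbb R^n$, and the following hold.

1. The component $e_t$ is a Markov chain that is unaffected by $x$ and by the actions.
2. We have $x_{t+1}=F(e_{t+1};x_t,a_t)$, where $F(e';\cdot,\cdot)$ is affine for every $e'$.
3. The reward $r(e,x,a)$ is concave in $(x,a)$ for every $e$.

The component $e$ can hold a clock, a moving target or the whole disturbance history. Additive, multiplicative and correlated noise are all allowed. We assume no stability, controllability or smoothness.

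The analysis rests on a corrected soft value,
$$U(e,x,\alpha)=V_\alpha(e,x)-\nu\alpha\log\alpha .$$
In every MDP, $V_\alpha$ is convex in $\alpha$, and a sharp bend in this curve marks a temperature at which the policy abruptly trades return for entropy. Two lemmas rule out such bends in convex problems. The first covers positive temperatures, and the second covers the passage to temperature zero.

**Lemma 5.2 (Concavity in State and Temperature).** In a convex control problem, $U(e,\cdot,\cdot)$ is jointly concave on $\mathbb R^n\times(0,\infty)$ for every $e$.

**Lemma 5.3 (Compatibility with Zero Temperature).** In a convex control problem, for all $e,x,y$, all $\alpha>0$ and all $\theta\in(0,1)$,
$$U(e,\theta x+(1-\theta)y,\theta\alpha)\ \ge\ \theta\,U(e,x,\alpha)+(1-\theta)J^*(e,y).$$

We only apply these lemmas at a fixed state. Letting the state and the temperature vary together is what allows the inequalities to survive a Bellman backup.

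**Theorem 5.4 (Convex Problems Do Not Mislead MaxEnt RL).** At every admissible state $s$ of a convex control problem, and for every $\alpha>0$,
$$\operatorname{gap}_\alpha(s)\le\frac{\alpha m}{1-\gamma}.$$
Moreover, $0\le J^{\pi_\beta}(s)-J^{\pi_\alpha}(s)\le\nu(\alpha-\beta)$ whenever $0<\beta<\alpha$. The bound on the gap cannot be lowered for any $m$, $\gamma$ or $\alpha$.

The bound does not involve the scale of the reward, the state dimension or the volume of any feasible set. The second statement shows that performance cannot collapse suddenly as the temperature is tuned.

For the converse, we fix the dynamics and let the task vary.

**Definition 5.5 (Systems and Concave Tasks).** A *system* consists of an initial state $x_0\in\mathbb R^n$ and dynamics $x_{t+1}=f(x_t,a_t,w_t)$, with $f$ continuous in $(x,a)$. The disturbances $w_t$ are i.i.d. on a countable set, which may be a single point, and past disturbances are observed.

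The system is *affine along trajectories* if, for every $t$ and every history $(w_0,\dots,w_t)$ of positive probability, $x_{t+1}$ is an affine function of $(a_0,\dots,a_t)\in A^{t+1}$.

A *concave task* assigns to each history $(w_0,\dots,w_t)$ a reward in $[-\infty,0]$ that is concave in $(x_t,a_t,x_{t+1})$. We require the initial state to be admissible.

**Theorem 5.6 (Every Nonlinear System Can Mislead MaxEnt RL).** Fix a system.

1. If it is affine along trajectories, then $\operatorname{gap}_\alpha(x_0)\le\alpha m/(1-\gamma)$ for every concave task and every $\alpha>0$.
2. Otherwise, for every $\Delta>0$ there is one concave task with $\operatorname{gap}_\alpha(x_0)\ge\Delta$ for **all** $\alpha>0$. The task consists of a Euclidean tracking cost and one second-order cone constraint.

In case 2, given any $\alpha_0>0$, the constraint can be relaxed so that an optimal trajectory satisfies it strictly, while $\operatorname{gap}_\alpha(x_0)\ge\Delta$ still holds for all $\alpha\ge\alpha_0$.

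The proof intersects the graph of the dynamics with a convex cone. Since the graph is curved, the cone can be placed to meet it in an isolated point and in a separate region of positive volume. These are the two branches of an entropy bifurcation, obtained without adding any state or action.

**Remark 5.7.** There is no intermediate behavior. If the gap of a system tends to zero with $\alpha$ on every concave task, at any rate at all, then it obeys the bound $\alpha m/(1-\gamma)$ on every concave task.

## 6 Consequences for Control Problems

### 6.1 Misleading Effect of Unstable Dynamics

Theorem 5.6 uses a hard constraint. With bounded Lipschitz rewards and Lipschitz dynamics, a low enough temperature always works. We now determine how low it has to be.

**Definition 6.1 ($L$-Expanding MDP).** Let $A=[0,1]^m$, and let $x_{t+1}=f(x_t,a_t,w_t)$ evolve in a Polish metric space with metric $d$, with i.i.d. disturbances. The MDP is *$L$-expanding* if $r$ takes values in $[0,1]$ and, for all $x,y,a,b,w$,
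$$d\big(f(x,a,w),f(y,b,w)\big)\le L\,d(x,y)+\|a-b\|_\infty,\qquad |r(x,a)-r(y,b)|\le d(x,y)+\|a-b\|_\infty .$$

**Theorem 6.2 (Exact Cost of Instability).** Let $L>1$ and $u=\alpha mN\log L$. At every state of every $L$-expanding MDP,
$$\frac{\operatorname{gap}_\alpha}{N}\le u\log\Big(1+\frac1u\Big)+\alpha m\log(L^2N)+\frac1{(L-1)N}.$$
If $m$, $L$ and $u$ are held fixed as $\gamma\to1$, then
$$\sup\frac{\operatorname{gap}_\alpha}{N}\ \longrightarrow\ u\log\Big(1+\frac1u\Big),$$
where the supremum is over $L$-expanding MDPs and their states. Deterministic piecewise affine MDPs with three state variables suffice for the lower bound.

The limit increases from $0$ to $1$ with $u$. At $u=1$ it already equals $\log2$, about 69% of the reward range. The reason is that keeping an unstable mode small for $k$ more steps can cost $mk\log L$ nats in the current action alone. A temperature that is safe for the whole class must therefore shrink in proportion to $1-\gamma$.

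### 6.2 Benefits of Soft Value Landscapes

The concavity that prevents misleading also speeds up optimization. One step of *soft policy iteration* at temperature $\alpha$, the idealized form of SAC, replaces $\pi$ by
$$\pi'(a|s)\propto\exp\big((r+\gamma PV_\alpha^\pi)(s,a)/\alpha\big).$$
We call $\pi$ *$c$-centered at $\alpha$* if $V_\alpha-V_\alpha^\pi\le c\alpha$ at all admissible states.

**Lemma 6.3 (Horizon-Free Quadratic Convergence).** In any MDP, if $\pi$ is $c$-centered at $\alpha$, then $\pi'$ is $c'$-centered at $\alpha$, where $c'=c-1+e^{-c}\le c^2/2$.

In a convex problem, Lemma 5.2 shows that a centered policy stays nearly centered when the temperature drops by a fraction of order $1/\sqrt\nu$. One step then recenters it.

**Theorem 6.4 (Entropy Accelerates Policy Iteration).** Consider a convex control problem with rewards in $[-1,0]\cup\{-\infty\}$. Let $\pi^{(0)}$ be the feasible policy of greatest discounted entropy, which is the uniform policy if there are no constraints. Obtain $\pi^{(k)}$ from $\pi^{(k-1)}$ by one step of soft policy iteration at temperature
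$$\alpha_k=8N\Big(1-\frac1{4\sqrt\nu}\Big)^k .$$
Then $J^*-J^{\pi^{(k)}}\le\varepsilon$ at every admissible state as soon as
$$k\ \ge\ 4\sqrt{\frac m{1-\gamma}}\ \log\frac{16m}{(1-\gamma)^2\varepsilon}.$$

**Proposition 6.5 (Standard Policy Iteration Is Slower).** For each integer $N\ge2$, there is a problem as in Theorem 6.4, with $m=1$ and uniform $\pi^{(0)}$, with the following property. The $k$-th iterate of greedy policy iteration from $\pi^{(0)}$ loses at least $1/24$ in return, for all $1\le k\le N-2\log(2N)$.

On this problem, annealed soft policy iteration needs $O(\sqrt N\log N)$ evaluations to reach any fixed accuracy.

### 6.3 Guarantees for Adaptive Entropy Scaling

In practice SAC adjusts $\alpha$ until the average entropy reaches a target. The usual heuristic target is $-m$ on the action space $[-1,1]^m$ (Haarnoja et al., 2018b), which is $1+\log2$ nats per coordinate below the uniform policy. Lemma 5.3 gives this rule a guarantee when the average is taken along the discounted trajectory.

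**Corollary 6.6.** Let $s$ be a state of a convex control problem at which the uniform policy has finite return $J^{\rm unif}(s)$. If $\alpha$ satisfies $(1-\gamma)\mathcal H^{\pi_\alpha}(s)=-hm$ with $h>0$, then
$$\operatorname{gap}_\alpha(s)\le e^{-h}\big(J^*(s)-J^{\rm unif}(s)\big).$$
No smaller factor works for all $m$.

With the default target, the MaxEnt policy thus closes at least $1-1/(2e)\approx81.6\%$ of the distance from random to optimal return. This holds for every dimension, horizon and reward scale.

## 7 Conclusion

We characterized the systems on which a concave task can mislead MaxEnt RL. Affine systems lose at most $\alpha m$ per step, and there entropy speeds up policy iteration. Every other system has a task that no temperature solves. Under Lipschitz assumptions, the worst case for unstable systems is governed by the single number $\alpha m\log L/(1-\gamma)$.

Like the theory of Zhang et al. (2025), our results concern exact Boltzmann policies. They do not cover squashed Gaussian policies or learned critics. The negative results are worst-case statements, and do not establish the cause of any particular experimental failure. Theorem 6.4 counts exact policy evaluations, and we do not know whether its square root is optimal.

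## References

Abernethy, J. and Hazan, E. Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*, 2016.

Bubeck, S. and Eldan, R. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

Chewi, S. The entropic barrier is $n$-self-concordant. arXiv:2112.10947, 2021.

Eysenbach, B. and Levine, S. Maximum entropy RL (provably) solves some robust RL problems. *ICLR*, 2022.

Fradelizi, M., Madiman, M., and Wang, L. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. *ICML*, 2019.

Haarnoja, T., Zhou, A., Abbeel, P., and Levine, S. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*, 2018a.

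Haarnoja, T. et al. Soft actor-critic algorithms and applications. arXiv:1812.05905, 2018b.

Johnson, E., Pike-Burke, C., and Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

Kalai, A. T. and Vempala, S. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

Li, H., Gupta, S., Yu, H., Ying, L., and Dhillon, I. Approximate Newton policy gradient algorithms. *SIAM Journal on Scientific Computing*, 2023.

Massiani, P.-F. et al. Viability of future actions: Robust safety in reinforcement learning via entropy regularization. arXiv:2506.10871, 2025.

Mohammadpour, S., Frejinger, E., and Bacon, P.-L. Decoupling regularization from the action space. arXiv:2406.05953, 2024.

Müller, J. and Cayci, S. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

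Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

Puterman, M. L. and Brumelle, S. L. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

Renegar, J. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 1988.

Tang, W., Zhang, Y. P., and Zhou, X. Y. Exploratory HJB equations and their convergence. *SIAM Journal on Control and Optimization*, 2022.

Wang, H., Zariphopoulou, T., and Zhou, X. Y. Reinforcement learning in continuous time and space: A stochastic control approach. *JMLR*, 2020.

Wang, T., Herbert, S., and Gao, S. Fractal landscapes in policy optimization. *NeurIPS*, 2023.

Yu, H., Zhang, H., and Xu, W. Do you need the entropy reward (in practice)? arXiv:2201.12434, 2022.

Zhang, R., Chang, Y.-C., and Gao, S. When maximum entropy misleads policy optimization. *ICML*, 2025. arXiv:2506.05615.

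Ziebart, B. D. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.

## Appendix A. Details on the Toy Example

Inside the corridor, the MaxEnt policy is uniform on $[0,w(y)]$. The speed therefore has soft Q-value $\Delta y+n\alpha\log w(y)$, and its density is proportional to $e^{\Delta y/\alpha}w(y)^n$.

For $w(y)=\delta^y$, this is $\exp\big(y(\Delta/\alpha-n\log(1/\delta))\big)$, which concentrates at $y=0$ as $\delta\to0$.

For $w(y)=1-(1-\delta)y$, the variable $v=1-y$ has density proportional to $e^{-\Delta v/\alpha}(v+\delta/(1-\delta))^n$ on $[0,1]$. Its ratio to the Gamma density of shape $n+1$ and rate $\Delta/\alpha$ is nonincreasing on $(0,\infty)$. Hence $v$ is stochastically smaller than that Gamma variable, and the loss $\Delta\,\mathbb Ev$ is at most $(n+1)\alpha$.

## Appendix B. Full Proofs

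### B.1 Standard Facts

For a stationary policy, let $T_\alpha^\pi V(s)=\mathbb E_{a\sim\pi}(r+\gamma PV)(s,a)+\alpha H(\pi(\cdot|s))$. The Gibbs variational principle gives $T_\alpha^\pi V\le T_\alpha V$, with equality for the Boltzmann policy.

Since rewards and entropies are nonpositive, $(T_\alpha^\pi)^k0$ decreases to $V^\pi_\alpha=T_\alpha^\pi V_\alpha^\pi$. By monotonicity of $T_\alpha^\pi$,
$$W\le0\ \text{ and }\ W\le T_\alpha^\pi W\quad\Longrightarrow\quad W\le V_\alpha^\pi. \tag{1}$$

Likewise, $T_\alpha^k0$ decreases to a function that dominates every $V_\alpha^\pi$. This limit is a fixed point of $T_\alpha$, by monotone convergence under $P$ and dominated convergence on $A$. Applying (1) to its Boltzmann policy shows that the limit is $V_\alpha$ and that $\pi_\alpha$ attains it. The policy can be chosen arbitrarily at inadmissible states.

We use the Prékopa–Leindler inequality (Prékopa, 1973). If measurable functions $f_0,f_1,f\ge0$ on $\mathbb R^m$ and a number $\mu\in(0,1)$ satisfy $f((1-\mu)v_0+\mu v_1)\ge f_0(v_0)^{1-\mu}f_1(v_1)^\mu$ for all $v_0,v_1$, then
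$$\int f\ge\Big(\int f_0\Big)^{1-\mu}\Big(\int f_1\Big)^\mu .$$

Finally, $\|a\|_\infty^m$ is uniform on $[0,1]$ when $a$ is uniform on $[0,1]^m$. Thus $\kappa\|a\|_\infty^{-m(1-\kappa)}$ is a density for each $\kappa\in(0,1)$. Nonnegativity of relative entropy gives, for every density $p$ on $[0,1]^m$,
$$H(p)\le\log\frac1\kappa-(1-\kappa)\,m\,\mathbb E_p\log\frac1{\|a\|_\infty}. \tag{2}$$

### B.2 Proof of Lemma 5.2 (Concavity in State and Temperature)

Let $\nu_k=m\sum_{t<k}\gamma^t$ and $U_k(e,x,\alpha)=T_\alpha^k0(e,x)-\nu_k\alpha\log\alpha$. Then $U_k\to U$ pointwise, so it suffices to prove by induction that $U_k$ is concave in $(x,\alpha)$. This is clear for $U_0=0$.

Fix $e$ and define
$$G(x,a,\alpha)=r(e,x,a)+\gamma\,\mathbb E\big[U_k(e',F(e';x,a),\alpha)\mid e\big]$$
for $a\in A$, with $G=-\infty$ otherwise. The expectation exists because $U_k$ is bounded above for fixed $\alpha$. The map $F$ is affine and the law of $e'$ depends only on $e$, so $G$ is jointly concave.

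Using $\nu_{k+1}=m+\gamma\nu_k$ and substituting $a=\alpha v$, we obtain
$$U_{k+1}(e,x,\alpha)=\alpha\log\int e^{G(x,a,\alpha)/\alpha}da-m\alpha\log\alpha=\alpha\log\int e^{G(x,\alpha v,\alpha)/\alpha}dv. \tag{3}$$

Let $(x,\alpha)=(1-\theta)(x_0,\alpha_0)+\theta(x_1,\alpha_1)$ with $\theta\in(0,1)$, and set $\mu=\theta\alpha_1/\alpha$. If $v=(1-\mu)v_0+\mu v_1$, then $\alpha v=(1-\theta)\alpha_0v_0+\theta\alpha_1v_1$. Concavity of $G$ therefore gives
$$\frac{G(x,\alpha v,\alpha)}\alpha\ge(1-\mu)\frac{G(x_0,\alpha_0v_0,\alpha_0)}{\alpha_0}+\mu\frac{G(x_1,\alpha_1v_1,\alpha_1)}{\alpha_1}.$$
Exponentiate, apply Prékopa–Leindler, and take $\alpha\log$ of both sides. By (3),
$$U_{k+1}(e,x,\alpha)\ge(1-\theta)U_{k+1}(e,x_0,\alpha_0)+\theta U_{k+1}(e,x_1,\alpha_1).\qquad\square$$

### B.3 Proof of Lemma 5.3 (Compatibility with Zero Temperature)

Let $J_k^\sigma$ be the $k$-step return of a possibly history-dependent policy $\sigma$. We show by induction that, for all $\sigma,e,x,y$,
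$$U_k(e,\theta x+(1-\theta)y,\theta\alpha)\ge\theta U_k(e,x,\alpha)+(1-\theta)J_k^\sigma(e,y). \tag{4}$$
The case $k=0$ is trivial.

Let $q(b)$ be the $(k+1)$-step return of $\sigma$ from $(e,y)$, given that its first action is $b$. Write $\bar x=\theta x+(1-\theta)y$. For each $e'$, apply (4) to the continuation of $\sigma$ and the two next states $F(e';x,a)$ and $F(e';y,b)$. Since $r$ is concave and $F$ is affine,
$$G(\bar x,\theta a+(1-\theta)b,\theta\alpha)\ge\theta G(x,a,\alpha)+(1-\theta)q(b).$$

The map $a\mapsto\theta a+(1-\theta)b$ has Jacobian $\theta^m$, so
$$\int e^{G(\bar x,a,\theta\alpha)/(\theta\alpha)}da\ \ge\ \theta^m\,e^{(1-\theta)q(b)/(\theta\alpha)}\int e^{G(x,a,\alpha)/\alpha}da .$$
By (3), this reads $U_{k+1}(e,\bar x,\theta\alpha)\ge\theta U_{k+1}(e,x,\alpha)+(1-\theta)q(b)$. Averaging over $b$ proves (4) for $k+1$. To finish, let $k\to\infty$ and take the supremum over $\sigma$. $\square$

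### B.4 Proof of Theorem 5.4 (Convex Problems Do Not Mislead MaxEnt RL)

Fix an admissible state and write $V(\alpha)$ and $U(\alpha)$ for the values there. The function $V$ is finite, and it is convex as a supremum of affine functions. By Lemma 5.2, it is also the sum of a concave function and a smooth function. Its one-sided derivatives therefore agree, and $V$ is differentiable.

The line $\beta\mapsto J^{\pi_\alpha}+\beta\mathcal H^{\pi_\alpha}$ lies below $V$ and touches it at $\alpha$. Hence
$$V(\alpha)-\alpha V'(\alpha)=J^{\pi_\alpha},\qquad U(\alpha)-\alpha U'(\alpha)=J^{\pi_\alpha}+\nu\alpha. \tag{5}$$
Lemma 5.3 with $x=y$, followed by concavity of $U$, gives
$$\theta U(\alpha)+(1-\theta)J^*\le U(\theta\alpha)\le U(\alpha)-(1-\theta)\alpha U'(\alpha).$$
Thus $J^*\le U(\alpha)-\alpha U'(\alpha)=J^{\pi_\alpha}+\nu\alpha$.

The left sides in (5) are the intercepts of tangent lines. On $(0,\infty)$, these intercepts are nonincreasing for a convex function and nondecreasing for a concave one. This proves the second statement.

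For sharpness, take one state, $A=[0,1]^m$ and $r(a)=-M\sum_ia_i$. Under $\pi_\alpha$, each $Ma_i$ is an exponential variable of mean $\alpha$ conditioned to be at most $M$. So $\operatorname{gap}_\alpha\to\nu\alpha$ as $M\to\infty$. $\square$

### B.5 Proof of Theorem 5.6 (Every Nonlinear System Can Mislead MaxEnt RL)

**Case 1.** Along each history, $(x_t,a_t)$ is an affine function of the actions and ranges over a convex set $Z$. Since $x_{t+1}$ is also affine in the actions, $f(\cdot,\cdot,w_t)$ preserves convex combinations in $Z$. Replace it by an affine map that agrees with it on $Z$, which changes no trajectory. Take $e$ to be the history, and average the reward over $w_t$. This is a convex control problem, and Theorem 5.4 applies.

**Case 2: finding the cone.** Take a shortest history $(w_0,\dots,w_t)$ of positive probability along which $x_{t+1}$ is not affine. Along this history, $z=(x_t,a_t)$ is a nonconstant affine function of the actions, with compact convex range $Z$. The map $f(\cdot,w_t)$ is not affine on $Z$. Hence $\varphi(z)=p\cdot f(z,w_t)$ fails to be convex on $Z$ for some vector $p$.

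For $z^\circ\in Z$ and $j>0$, let $z_1$ minimize $\varphi(z)+j|z-z^\circ|^2$ over $Z$. Expanding the square gives an affine function $\ell$ with
$$\ell(z_1)=\varphi(z_1),\qquad\varphi(z)\ge\ell(z)-j|z-z_1|^2\quad\text{for all }z\in Z. \tag{6}$$
These points $z_1$ are dense in $Z$, because $z_1\to z^\circ$ as $j\to\infty$.

Suppose every such $\ell$ satisfied $\ell\le\varphi$ on $Z$. Then $\varphi$ would agree on a dense set with the supremum of its affine minorants. That supremum is convex and finite, hence continuous on the relative interior of $Z$. By continuity $\varphi$ would be convex on $Z$, a contradiction.

We can therefore fix $z_1,j,\ell$ as in (6), together with $z_0\in Z$ and $c>0$ such that
$$\varphi(z_0)+c|z_0-z_1|<\ell(z_0).$$

**The task.** Let $\omega=\gamma^t\Pr(w_0,\dots,w_t)$, let $M=4j\Delta/(c\omega)$, and let $\epsilon\ge0$. On the chosen history, the reward is $-M|z-z_1|$ if
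$$p\cdot x_{t+1}+c|z-z_1|\le\ell(z)+\epsilon,$$
and it is $-\infty$ otherwise. All other rewards are zero. This reward is concave. An action sequence that reaches $z_1$ is feasible, strictly so if $\epsilon>0$, and thus $J^*=0$.

The constraint holds strictly at $z_0$. Let $\sigma$ play uniformly in small neighborhoods of an action sequence that reaches $z_0$, and uniformly on $A$ afterwards. Then $J^\sigma$ and $\mathcal H^\sigma$ are finite and do not depend on $\epsilon$. So the initial state is admissible, and $\pi_\alpha$ satisfies the constraint almost surely.

By (6), every feasible $z$ satisfies
$$c|z-z_1|\le j|z-z_1|^2+\epsilon. \tag{7}$$

**All temperatures.** Let $\epsilon=0$. By (7), either $z=z_1$ or $|z-z_1|\ge c/j$. Given the history, the actions of $\pi_\alpha$ have a joint density, so $z=z_1$ has probability zero. Hence $\operatorname{gap}_\alpha\ge\omega Mc/j\ge\Delta$ for every $\alpha>0$.

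**Strict feasibility.** Let $\epsilon>0$. By (7), either $|z-z_1|\le2\epsilon/c$ or $|z-z_1|\ge c/(2j)$. The action sequences of the first kind have volume $v_\epsilon$, which tends to zero with $\epsilon$. Let $q$ be their probability under $\pi_\alpha$, given the history.

By data processing, the law of the action sequence has relative entropy at least $q\log(1/v_\epsilon)-\log2$ from the uniform law. The chain rule then gives
$$-\mathcal H^{\pi_\alpha}\ge\omega\big(q\log(1/v_\epsilon)-\log2\big).$$
On the other hand, $\alpha\mathcal H^{\pi_\alpha}\ge V_\alpha\ge J^\sigma+\alpha\mathcal H^\sigma$. Thus $-\mathcal H^{\pi_\alpha}\le|J^\sigma|/\alpha_0+|\mathcal H^\sigma|$ for all $\alpha\ge\alpha_0$.

For small enough $\epsilon$, we therefore have $q\le1/2$ at all these temperatures, and $\operatorname{gap}_\alpha\ge\omega Mc/(4j)=\Delta$. $\square$

### B.6 Proof of Theorem 6.2 (Exact Cost of Instability)

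For integers $\tau\ge0$, define
$$\Psi(\tau)=\sum_{t<\tau}\gamma^t\big(1-\alpha m(\tau-t)\log L\big),\qquad\Psi^*=\max_\tau\Psi(\tau)\ge0 .$$
The increments $\Psi(\tau+1)-\Psi(\tau)=(1+u\gamma)\gamma^\tau-u$ are decreasing, so $\Psi^*$ is the sum of their positive parts. For fixed $u$, as $\gamma\to1$,
$$\frac{\Psi^*}N\to\int_0^\infty\big((1+u)e^{-\xi}-u\big)_+\,d\xi=1-u\log(1+1/u). \tag{8}$$

Summing the increments gives $\Psi(\tau)=N(1+u\gamma)(1-\gamma^\tau)-u\tau$. At $\tau=\lceil N\log(1+1/u)\rceil$ we have $\gamma^\tau\le u/(1+u)$, and hence
$$N-\Psi^*\le Nu\log(1+1/u)+2u. \tag{9}$$

**Upper bound.** Let $J_k^*$ be the optimal $k$-step return. By induction, it is Lipschitz with constant $\ell_k=1+L+\dots+L^{k-1}$. The function $r+\gamma PJ_{k-1}^*$ is Lipschitz in the action with constant $1+\ell_{k-1}\le L^k/(L-1)$.

Restrict the integral defining $T_\alpha J_{k-1}^*$ to a cube in $A$ of side $L^{-k}/N$ that contains a maximizing action. This yields
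$$T_\alpha J_{k-1}^*\ge J_k^*-b_k,\qquad b_k=\frac1{(L-1)N}+\alpha m(k\log L+\log N).$$
The uniform policy shows that $V_\alpha\ge0$, and $J^{\pi_\alpha}\ge V_\alpha$ because entropy is nonpositive. So for every $\tau$,
$$J^{\pi_\alpha}\ge V_\alpha\ge T_\alpha^\tau0\ge J_\tau^*-\sum_{t<\tau}\gamma^tb_{\tau-t}.$$
Since $J^*-J_\tau^*\le N-\sum_{t<\tau}\gamma^t$, we obtain
$$\operatorname{gap}_\alpha\le N-\Psi^*+\frac1{L-1}+\alpha mN\log N .$$
Combining this with (9) and $2u/N=\alpha m\log L^2$ proves the stated inequality. Its last two terms vanish as $\gamma\to1$ with $u$ fixed.

When $L\le1$, the optimal Q-function is $N$-Lipschitz in the action. For $\alpha m\le N$, the same argument with cubes of side $\alpha m/N$ gives the middle row of the table in Section 1.

**Lower bound.** Fix $0<g<u\log(1+1/u)$. The state is $(\chi,y,z)\in[0,1]^3$ with the sup metric, and starts at $(1,0,0)$. Writing $a^{(1)}$ for the first coordinate of the action, set
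$$\chi'=0,\qquad y'=\max\{y,\min(\chi,a^{(1)})\},\qquad z'=\min\{1,Lz+\|a\|_\infty\},$$
$$r=\max\{1-z,\ (1-g)y\}.$$
This MDP is $L$-expanding. Always playing $a=0$ gives $J^*=N$. The coordinate $y$ records $a_0^{(1)}$, and secures reward $(1-g)y$ forever.

Consider the policy whose first action is uniform on $[1-1/N,1]\times[0,1]^{m-1}$ and whose later actions are uniform on $A$. It shows that
$$V_\alpha\ge(1-g)N-2-\alpha\log N. \tag{10}$$

Along a trajectory of $\pi_\alpha$, let $R=\sum_t\gamma^tr_t$ and $D=\alpha m\sum_t\gamma^t\log(1/\|a_t\|_\infty)$. Inequality (2) with $\kappa=1/N$ gives
$$V_\alpha\le\mathbb E[R-\gamma D]+\alpha N\log N. \tag{11}$$

Let $\tau$ be the last index with $z_{\tau+1}<1$. It exists almost surely, because $0<\|a_0\|_\infty<1$ almost surely. We have $z_{\tau+1}=\sum_{t\le\tau}L^{\tau-t}\|a_t\|_\infty<1$, so $\|a_t\|_\infty\le L^{t-\tau}$ for $t\le\tau$. In particular $y\le L^{-\tau}$. Therefore
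$$R\le\sum_{t<\tau}\gamma^t+2+(1-g)NL^{-\tau},\qquad D\ge\sum_{t<\tau}\gamma^t-\Psi(\tau).$$

Let $E$ be the event $L^\tau\ge N$. On $E$, these bounds give $R-\gamma D\le\Psi^*+4$. Outside $E$, they give
$$R-\gamma D\le R\le(1-g)N+2+\log_LN.$$
Since $\alpha N$ is constant, (10) and (11) imply
$$\Pr(E)\,\big((1-g)N-\Psi^*\big)\le O(\log N).$$

By (8) and the choice of $g$, the second factor is positive and of order $N$. Hence $\Pr(E)\to0$, and $J^{\pi_\alpha}/N=\mathbb ER/N\le1-g+o(1)$. The loss per step is at least $g-o(1)$. Letting $g$ increase to $u\log(1+1/u)$ completes the proof. $\square$

### B.7 Proof of Lemma 6.3 (Horizon-Free Quadratic Convergence)

Write $V_\alpha^\pi=V_\alpha-\alpha\delta$, where $\delta:S\to[0,c]$ is set to zero at inadmissible states. Fix an admissible state $s$, and put
$$v(a)=\gamma P\delta(s,a),\qquad\Lambda=-\log\mathbb E_{\pi_\alpha}e^{-v}\ge0 .$$
Then $\pi'=\pi_\alpha e^{\Lambda-v}$ at $s$, and so
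$$\mathbb E_{\pi'}e^v=e^\Lambda,\qquad D_{\rm KL}(\pi'\|\pi_\alpha)=\Lambda-\mathbb E_{\pi'}v. \tag{12}$$
Also $V_\alpha(s)-\alpha\Lambda=T_\alpha V_\alpha^\pi(s)\ge V_\alpha^\pi(s)$, which gives $\Lambda\le\delta(s)$.

The function $\psi(\xi)=\xi-e^{-c}(e^\xi-1)$ is concave and nondecreasing on $[0,c]$, with $\psi(0)=0$. Jensen's inequality gives $\gamma P\psi(\delta)\le\psi(v)$. Let $W=V_\alpha-\alpha\psi(\delta)\le0$. Then
$$\begin{aligned}T_\alpha^{\pi'}W(s)&\ge V_\alpha(s)-\alpha D_{\rm KL}(\pi'\|\pi_\alpha)-\alpha\,\mathbb E_{\pi'}\psi(v)\\&=V_\alpha(s)-\alpha\psi(\Lambda)\ \ge\ W(s),\end{aligned}$$
where the equality uses both identities in (12).

At inadmissible states $W=-\infty$, so (1) applies. It gives $V_\alpha^{\pi'}\ge W\ge V_\alpha-\alpha\psi(c)$, and $\psi(c)=c-1+e^{-c}$. $\square$

### B.8 Proof of Theorem 6.4 (Entropy Accelerates Policy Iteration)

We show by induction that $\pi^{(k)}$ is $\frac18$-centered at $\alpha_k$. The policy $\pi^{(0)}$ is MaxEnt-optimal when all finite rewards are replaced by zero. That replacement raises each soft value by between $0$ and $N=\alpha_0/8$, which proves the case $k=0$.

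Let $\pi$ be $\frac18$-centered at $\alpha$. Put $\eta=1/(4\sqrt\nu)\le\frac14$ and $\alpha^\pm=(1\pm\eta)\alpha$. By Lemma 5.2 and $\log(1+\xi)\le\xi$,
$$V_{\alpha^-}+V_{\alpha^+}-2V_\alpha\le\nu\alpha\big[(1-\eta)\log(1-\eta)+(1+\eta)\log(1+\eta)\big]\le2\nu\eta^2\alpha=\frac\alpha8 .$$
The soft value of a fixed policy is affine in the temperature, so
$$V_{\alpha^-}^\pi=2V_\alpha^\pi-V_{\alpha^+}^\pi\ge2V_\alpha-\frac\alpha4-V_{\alpha^+}\ge V_{\alpha^-}-\frac{3\alpha}8\ge V_{\alpha^-}-\frac{\alpha^-}2 .$$
Thus $\pi$ is $\frac12$-centered at $\alpha^-$. By Lemma 6.3, one step at temperature $\alpha^-$ makes it $\frac18$-centered. This completes the induction.

It remains to bound the return. Lemma 5.3 with $\theta=\frac12$ gives $2V_\alpha-V_{2\alpha}\ge J^*-2\nu\alpha\log2$. Any policy that is $\frac18$-centered at $\alpha$ therefore satisfies
$$J^\pi=2V_\alpha^\pi-V_{2\alpha}^\pi\ge J^*-2\nu\alpha\log2-\frac\alpha4\ge J^*-2\nu\alpha .$$
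Finally, $2\nu\alpha_k\le16mN^2e^{-\eta k}$, which is at most $\varepsilon$ for the stated $k$. $\square$

### B.9 Proof of Proposition 6.5 (Standard Policy Iteration Is Slower)

Let $c=1/(2N)$. Consider $N$ actions in $[0,1]$ with total reward
$$\min(a_1,\dots,a_N)-c\sum_{t=1}^Na_t .$$
The cost $ca_t$ is paid at step $t$, the minimum is received at step $N$, and later rewards are zero. The optimal total is $1/2$.

The state holds a clock and a vector in $[0,1]^N$ that records the actions, so the dynamics are affine and the rewards are concave. Multiply the reward at step $t$ by $\gamma^{1-t}/6$ and subtract $1/2$. Since $\gamma^{1-N}<3$, this gives a discounted problem with rewards in $[-1,0]$. Return differences are divided by six, and greedy choices are unchanged, so we may compute with the original rewards.

Let $\theta_t=1-c^{1/(N-t)}$ for $t<N$, and $\theta_t=1$ for $t\ge N$. This sequence is nondecreasing. Let $y$ be the minimum of the past actions, with $y=1$ at the start. We claim that the $k$-th greedy policy plays $\min(y,\theta_{t+k-1})$ at step $t$.

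Under the uniform policy, the Q-function at step $t$ has slope $(1-a)^{N-t}-c$ for $a<y$ and slope $-c$ for $a>y$. Its unique maximizer is $\min(y,\theta_t)$, which proves the case $k=1$.

Assume the claim for $k$. After action $a$ at step $t$, the $k$-th policy repeats the action $\min(y,a,\theta_{t+k})$ to the end. Its Q-function is therefore
$$-ca+\big(1-c(N-t)\big)\min(y,a,\theta_{t+k}).$$
Since $1-c(N-t)>c$, the unique maximizer is $\min(y,\theta_{t+k})$. This proves the claim.

From the initial state, the $k$-th policy always plays $\theta_k$ and earns $\theta_k/2$. For $k\le N-2\log(2N)$, we have $\theta_k\le\log(2N)/(N-k)\le1/2$. The loss is then at least $1/4$, or $1/24$ after rescaling. $\square$

### B.10 Proof of Corollary 6.6

Apply Lemma 5.3 with $x=y$ and $\theta=e^{-h}$, at temperature $\alpha/\theta$. This gives
$$V_\alpha\ge\theta V_{\alpha/\theta}+(1-\theta)J^*-\nu\alpha h .$$
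The left side equals $J^{\pi_\alpha}-\nu\alpha h$. The uniform policy has zero entropy, so $V_{\alpha/\theta}\ge J^{\rm unif}$. Hence $J^{\pi_\alpha}\ge\theta J^{\rm unif}+(1-\theta)J^*$, as claimed.

For sharpness, take one state, $A=[0,1]^m$ with $m\ge2$, and $r(a)=-\|a\|_\infty$. The entropy of $\pi_\alpha$ varies continuously from $-\infty$ to $0$, so some $\alpha$ gives entropy $-hm$. Inequality (2) with $\kappa=1/m$, together with Jensen's inequality, yields
$$\log\mathbb E_{\pi_\alpha}\|a\|_\infty\ge-\frac{hm+\log m}{m-1}.$$
Thus $\operatorname{gap}_\alpha\ge(e^{-h}-o(1))N$ as $m\to\infty$, while $J^*-J^{\rm unif}\le N$. $\square$
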